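\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Xb}{\mathbb X}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\SMV}{\mathrm{SMV}}
\newcommand{\SUOL}{\mathrm{SUOL}}
\newcommand{\CM}{\mathrm{CM}}

\title{Universal Online Learning with Unbounded Losses:\\ Arbitrary Rates and Tail Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchard, Cosson and Hanneke proved that, under an unbounded loss, all measurable targets can be learned online exactly when the inputs take finitely many values, in which case memorization suffices. We extend this theorem to every rate of cumulative loss and to arbitrary moment, growth or envelope bounds on the target. First, under every input process, memorization has cumulative loss $O(r_T)$ on such a class of targets whenever any learning rule does. Second, for classes containing a nonzero constant, we characterize the processes under which loss $o(r_T)$ is achievable. One explicit rule achieves it whenever possible, without knowing the process, the rate or the class. For powers of a norm, this rule attains the exact minimax asymptotic loss under every process that allows bounded targets to be learned. As an application, we characterize learning under an empirical moment condition of any order $p>0$, and show that the learnable processes form a strict hierarchy for $p\le1$. The main tool is a sharp partition theorem: a countable measurable partition can detect any prescribed sublinear function of the weighted number of distinct inputs.
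\end{abstract}

\section{Introduction}

\paragraph{Online learning.}
A learner receives inputs $\Xb=(X_t)_{t\ge1}$ from a separable metric space $\X$. Their labels are $Y_t=f(X_t)$, for an unknown measurable \emph{target} $f:\X\to\Y$. At time $t$, a learning rule $\hat f$ uses $X_t$ and the earlier labeled inputs to make a prediction $\hat Y_t$. Its cumulative loss is
\[
L_T(\hat f,f)=\sum_{t=1}^T\ell(\hat Y_t,f(X_t)),
\]
and it is \emph{consistent} for $f$ if $L_T(\hat f,f)=o(T)$ almost surely. The process $\Xb$ is arbitrary.

\paragraph{Universal online learning.}
Hanneke \cite{H21} introduced the family $\SUOL$ of processes under which some rule is consistent for all targets. A rule is \emph{optimistically universal} if it succeeds under every process under which some rule succeeds. For unbounded losses, he showed that $\Xb\in\SUOL$ if and only if $\Xb$ almost surely visits finitely many cells of each countable measurable partition. Blanchard, Cosson and Hanneke \cite{BCH22} proved that this family equals $\FS$, the family of processes that almost surely take finitely many values. Hence $\SUOL=\FS$, and \emph{memorization} is optimistically universal. This rule repeats the stored label at an input it has seen, and predicts a default value $y_0$ elsewhere.

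Since $\FS$ is so small, the authors of \cite{BCH22} asked what happens when the size of the labels is restricted, for example by a moment condition. For bounded losses, Blanchard \cite{B22} found an optimistically universal rule and proved that the learnable processes form the family $\SMV$: those that visit $o(T)$ cells of each countable measurable partition by time $T$. Blanchard and Jaillet \cite{BJ23} showed that under $\SMV$ the same rule is consistent for unbounded labels that are \emph{empirically integrable}, meaning that
\begin{equation}\label{eq:ei}
\lim_{M\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t\le T}\ell(y_0,Y_t)\one_{\ell(y_0,Y_t)>M}=0\quad(a.s.).
\end{equation}
They also showed that a bounded empirical first moment cannot replace \eqref{eq:ei}, which answers the open problem of \cite{BCH22} negatively. Other extensions concern binary concept classes under general processes \cite{HW24}, and hypothesis classes with unbounded metric losses under i.i.d.\ sampling \cite{THK26}.

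These results describe the two ends of a scale. Without a tail condition the learnable family is $\FS$, and under \eqref{eq:ei} it is $\SMV$. To our knowledge, neither a characterization nor an optimistically universal rule was known in between, even for the first moment condition.

\paragraph{Question.}
\emph{Given a restriction on the size of the target and a desired rate of cumulative loss, which processes allow that rate, and which rule achieves it?}

\paragraph{Summary of contributions.}
Write $|y|=\ell(y_0,y)$ for the \emph{size} of a label. An \emph{erasure} of $f$ is a target equal to $f$ on some measurable set and to $y_0$ elsewhere. We consider classes $\F$ of targets that are closed under erasure, and we allow $\F$ to depend on the law of $\Xb$. Examples are the class of all targets and the classes defined by an envelope $|f|\le w$, a growth bound $|f(X_t)|=O(t^a)$, a moment bound, or \eqref{eq:ei}. A \emph{rate} is a nondecreasing sequence $r=(r_T)$ of positive numbers. Constants in $O(\cdot)$ may be random and may depend on the target.

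Call a time $t$ \emph{fresh} if $X_t\notin\{X_1,\dots,X_{t-1}\}$. For a measurable \emph{weight} $w:\X\to[0,\infty)$, put
\[
D_T(w)=\sum_{t\le T,\ t\text{ fresh}}w(X_t).
\]
Then $D_T:=D_T(1)$ counts the distinct inputs, and $D_T(|f|)$ is the cumulative loss of memorization. Our first result is that no rule achieves a better order of loss on a whole class.

\begin{theorem}\label{thm:bigO}
For every process $\Xb$, rate $r$, target $f$ and rule $\hat f$, there is an erasure $g$ of $f$ such that, almost surely,
\[
L_T(\hat f,g)=O(r_T)\quad\Longrightarrow\quad D_T(|f|)=O(r_T).
\]
Consequently, if $\F$ is closed under erasure and some rule has loss $O(r_T)$ almost surely for each target in $\F$, then so does memorization.
\end{theorem}

The theorem of \cite{BCH22} follows by taking all targets and $r_T=T$. In fact, outside $\FS$ no rate at all is achievable (Corollary~\ref{cor:fs}).

Generalizing to unseen inputs can improve $O(r_T)$ to $o(r_T)$. Two conditions determine when it does. The first is $\SMV$ at a general rate.

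\medskip\noindent\textbf{Condition $\SMV_r$.}
\emph{For every countable measurable partition of $\X$, the number of cells visited by $X_1,\dots,X_T$ is $o(r_T)$ almost surely.}
\medskip

\noindent The second is the vanishing of the random variable
\[
\theta_r(f)=\lim_{M\to\infty}\limsup_{T\to\infty}\frac{D_T(|f|\one_{|f|>M})}{r_T}\in[0,\infty].
\]
We omit the subscript when $r_T=T$. The condition $\theta(f)=0$ is \eqref{eq:ei} with repeated inputs removed from the sum. In Section~\ref{sec:rule} we define a deterministic rule, \emph{clipped matching} ($\CM$), which does not depend on $\Xb$, $r$ or $\F$.

\begin{theorem}\label{thm:littleo}
Let $(\Y,\ell)$ be separable and $r_T\to\infty$. Let $\F$ be closed under erasure and contain a constant target of nonzero size. For every process $\Xb$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some rule has loss $o(r_T)$ almost surely for each $f\in\F$.
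\item[(ii)] $\Xb\in\SMV_r$, and $\theta_r(f)=0$ almost surely for each $f\in\F$.
\item[(iii)] $\CM$ has loss $o(r_T)$ almost surely for each $f\in\F$.
\end{enumerate}
\end{theorem}

At $r_T=T$, this contains the strong consistency theorem of \cite{B22} and the noiseless theorem of \cite{BJ23}. Our proof uses neither. For the usual regression losses we also obtain the exact asymptotic loss when it does not vanish.

\begin{theorem}\label{thm:exact}
Let $\Y$ be a separable normed space, $y_0=0$, and $\ell(y,y')=\|y-y'\|^\alpha$ with $\alpha\ge1$. Let $r_T\to\infty$ and let $f$ be any target.
\begin{enumerate}
\item[(a)] If $\Xb\in\SMV_r$, then $\limsup_T L_T(\CM,f)/r_T\le\theta_r(f)$ almost surely.
\item[(b)] For every process and every rule $\hat f$, there is a measurable $s:\X\to\{-1,1\}$ such that $\limsup_T L_T(\hat f,sf)/r_T\ge\theta_r(f)$ almost surely.
\end{enumerate}
\end{theorem}

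Thus, under $\SMV_r$, the minimax asymptotic loss on the class $\{g:\|g(x)\|\le\|f(x)\|\text{ for all }x\}$ is exactly $\theta_r(f)$. A learner who knows the envelope and the law of $\Xb$ cannot improve on $\CM$.

\paragraph{Outline of paper.}
Section~\ref{sec:prelim} gives the setup and a general lower bound. Section~\ref{sec:main} proves the partition theorem and Theorem~\ref{thm:bigO}. Section~\ref{sec:rule} proves Theorems~\ref{thm:littleo} and~\ref{thm:exact}. Section~\ref{sec:moments} treats moment conditions, Section~\ref{sec:sharp} discusses sharpness, and Section~\ref{sec:conclusion} lists open directions.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Formal setup}

\paragraph{Input space.}
The space $\X$ carries its Borel $\sigma$-algebra. Fix a countable base $W_1,W_2,\dots$ of its topology, with repetitions allowed. For $m\ge0$, let $\Pi_m$ be the partition generated by $W_1,\dots,W_m$. It has at most $2^m$ cells. These partitions are nested, separate points, and together generate the Borel $\sigma$-algebra.

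\paragraph{Value space and loss function.}
As in \cite{BCH22}, the loss $\ell:\Y^2\to[0,\infty)$ vanishes on the diagonal and satisfies
\[
\ell(y_1,y_3)\le c_\ell\bigl(\ell(y_2,y_1)+\ell(y_2,y_3)\bigr)
\]
for some $c_\ell\ge1$. We assume that it is jointly measurable. Taking $y_2=y_3$ shows that $\ell$ is symmetric up to the factor $c_\ell$. With the constant $c=c_\ell^2$, we may therefore use this triangle inequality with the arguments of each term in either order. We call $(\Y,\ell)$ \emph{separable} if there are labels $y^{(1)},y^{(2)},\dots$ with $\inf_j\ell(y^{(j)},y)=0$ for all $y$. Separability is needed only for the analysis of $\CM$.

\paragraph{Learning rules and random times.}
Rules are measurable and may use a random seed independent of $\Xb$. A \emph{random time} is a measurable function of $\Xb$ with values in $\{1,2,\dots\}$. It need not be a stopping time. For every random time $S$,
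\begin{equation}\label{eq:sep}
\Pb\bigl(\Pi_m\text{ separates the distinct points among }X_1,\dots,X_S\bigr)\longrightarrow1\quad(m\to\infty),
\end{equation}
because these events increase to the whole probability space.

\paragraph{Visits to a partition.}
From now on, partitions of $\X$ are countable and measurable. A time $t$ is \emph{$\Pc$-fresh} if the cell of $\Pc$ containing $X_t$ contains no earlier input. Put
\[
V_T^\Pc(w)=\sum_{t\le T,\ t\ \Pc\text{-fresh}}w(X_t).
\]
Then $V_T^\Pc(w)\le D_T(w)$, and $V_T^\Pc(1)$ is the number of visited cells. We write $V_\infty^\Pc(w)$ and $D_\infty(w)$ for the limits as $T\to\infty$.

\paragraph{Outline of the proof.}
Every rule can be made to pay a constant multiple of $V_T^\Pc(|f|)$, whereas memorization pays $D_T(|f|)$. The lower bounds come from choosing $\Pc$ so that these quantities are close. The same partitions also show that an $\SMV_r$ process rarely makes fresh visits to small sets, and this gives the upper bounds.

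\subsection{A necessary condition for learning}

\begin{lemma}\label{lem:guess}
Let $f_0,f_1$ be targets and $w$ a weight such that
\begin{equation}\label{eq:gap}
\ell(y,f_0(x))+\ell(y,f_1(x))\ge2w(x)\qquad\text{for all }x\in\X,\ y\in\Y.
\end{equation}
For every process, rule $\hat f$, rate $r$ and partition $\Pc$, there is a target $g$, equal on each cell to $f_0$ or to $f_1$, such that almost surely on $\{V_\infty^\Pc(w)=\infty\}$,
\[
\limsup_{T\to\infty}\frac{L_T(\hat f,g)}{r_T}\ge\limsup_{T\to\infty}\frac{V_T^\Pc(w)}{r_T}.
\]
\end{lemma}

The idea, due to Hanneke \cite{H21}, is to choose between $f_0$ and $f_1$ by an independent coin in each cell. Appendix~\ref{app:guess} proves this weighted version, which loses no constant factor. If $r_T\to\infty$, the inequality also holds on $\{V_\infty^\Pc(w)<\infty\}$, where its right side is zero. By the triangle inequality, \eqref{eq:gap} holds for
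\begin{equation}\label{eq:erase}
f_0\equiv y_0,\qquad f_1=f,\qquad w=|f|/(2c).
\end{equation}
In this case $g$ is an erasure of $f$.

\section{Main Result}\label{sec:main}

The central step of \cite{BCH22} is that if $D_\infty=\infty$ with positive probability, then $V_\infty^\Pc(1)=\infty$ with positive probability for some $\Pc$. We prove a quantitative version with arbitrary weights, valid at all large times.

\begin{theorem}[Main Result]\label{thm:partition}
Let $\Xb$ be any process and $w$ any weight. Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(u)/u\to0$ as $u\to\infty$. There is a partition $\Pc$ such that, almost surely on $\{D_\infty(w)=\infty\}$,
\[
V_T^\Pc(w)\ge\psi(D_T(w))\qquad\text{for all sufficiently large }T.
\]
\end{theorem}

We take two ideas from \cite{BCH22}: random sets of geometrically decreasing density at scales adapted to the process, and the classification of a point by the last set containing it. To count visits, we add a subdivision of these sets, a separate treatment of large weights, and a maximal inequality.

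Call a sequence of measurable sets $(G_k)_{k\ge1}$ \emph{vanishing} if, almost surely, each $X_t$ lies in only finitely many of them.

\begin{lemma}\label{lem:separate}
Let $(G_k)$ be vanishing and let $S_1,S_2,\dots$ be random times. There is a partition $\Pc$ such that, almost surely, for all large $k$,
\[
V_T^\Pc(w)\ge D_T(w\one_{G_k})\qquad\text{for all }T\le S_k\text{ and all weights }w.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Choose increasing numbers $\lambda_k\ge k^22^{k+2}$ such that $\psi(u)\le2^{-k-2}u$ for $u\ge\lambda_k$. On $\A=\{D_\infty(w)=\infty\}$, let $S_k$ be the first $T$ with $D_T(w)\ge\lambda_{k+1}$. Off $\A$, let $S_k=1$. By \eqref{eq:sep}, there is $m_k$ such that the event $\mathcal E_k$ that $\Pi_{m_k}$ separates the distinct points among $X_1,\dots,X_{S_k}$ has probability at least $1-2^{-k}$.

Select each cell of $\Pi_{m_k}$ with probability $2^{-k}$, all selections being independent of each other and of $\Xb$. Let $B_k$ be the union of the selected cells, and set
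\[
G_k=B_k\cup\{w>k\}.
\]
Condition on a realization of $\Xb$ in $\mathcal E_k$. For fresh $t\le S_k$, the variables $\xi_t=\one_{B_k}(X_t)$ are independent Bernoulli variables of mean $2^{-k}$. Put $a_t=k^{-1}w(X_t)\one_{w(X_t)\le k}\in[0,1]$. Since $1-e^{-a}\ge a/2$ on $[0,1]$,
\[
\E[e^{-a_t\xi_t}\mid\Xb]=1-2^{-k}(1-e^{-a_t})\le\exp(-2^{-k-1}a_t).
\]
Therefore
\[
\exp\Bigl(\sum_{t\le T,\ t\text{ fresh}}a_t(2^{-k-1}-\xi_t)\Bigr),\qquad 0\le T\le S_k,
\]
is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $e^k$ with conditional probability at least $1-e^{-k}$. On that event, take logarithms, multiply by $k$, and add the fresh points of weight greater than $k$. This gives
\begin{equation}\label{eq:capture}
D_T(w\one_{G_k})\ge2^{-k-1}D_T(w)-k^2\qquad\text{for all }T\le S_k.
\end{equation}

Unconditionally, \eqref{eq:capture} fails with probability at most $2^{-k}+e^{-k}$. By Borel--Cantelli, it almost surely holds for all large $k$. Moreover, $\Pb(X_t\in B_k)=2^{-k}$ and $w(X_t)<\infty$, so almost surely each $X_t$ lies in finitely many $G_k$. By Fubini's theorem, we can fix a realization of $(B_k)$ for which both statements hold for almost every $\Xb$. The sets $G_k$ are now deterministic and vanishing. Let $\Pc$ be given by Lemma~\ref{lem:separate}.

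On $\A$, each large $T$ satisfies $\lambda_k\le D_T(w)<\lambda_{k+1}$ for an index $k$ that tends to infinity with $T$. Then $T<S_k$. Almost surely on $\A$, for all large $T$,
\[
V_T^\Pc(w)\ge2^{-k-1}D_T(w)-k^2\ge2^{-k-2}D_T(w)\ge\psi(D_T(w)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
By \eqref{eq:sep} and Borel--Cantelli, there are increasing integers $m_k$ such that, almost surely, for all large $k$, $\Pi_{m_k}$ separates the distinct points among $X_1,\dots,X_{S_k}$. Let $h(x)$ be the largest element of $\{k:x\in G_k\}$ if this set is finite and nonempty, and let $h(x)=0$ otherwise. The function $h$ is measurable. Let $\Pc$ consist of $\{h=0\}$ and the sets $\{h=j\}\cap C$ for $j\ge1$ and $C\in\Pi_{m_j}$.

Outside a null event, take $k$ large and a fresh $t\le S_k$ with $X_t\in G_k$. Since $(G_k)$ is vanishing, $h(X_t)\ge k$. The $\Pc$-cell of $X_t$ therefore lies inside a cell of $\Pi_{m_k}$, so it contains no point of $\{X_1,\dots,X_{S_k}\}$ other than $X_t$. As $t$ is fresh, it is also $\Pc$-fresh. Summing over these times proves the lemma.
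\end{proof}

We next express these results in terms of rates.

\begin{proposition}\label{prop:rates}
Fix a process, a weight $w$ and a rate $r$.
\begin{enumerate}
\item[(a)] There is a partition $\Pc$ such that, almost surely, $V_T^\Pc(w)=O(r_T)$ implies $D_T(w)=O(r_T)$.
\item[(b)] If $(G_k)$ is vanishing, there is a partition $\Pc$ such that, almost surely,
\[
\limsup_{T\to\infty}\frac{V_T^\Pc(w)}{r_T}\ge\limsup_{k\to\infty}\limsup_{T\to\infty}\frac{D_T(w\one_{G_k})}{r_T}.
\]
\end{enumerate}
\end{proposition}

For $w=1$ and $r_T=T$, part (b) recovers a fact proved by Blanchard, Hanneke and Jaillet \cite{BHJ23}: once repetitions are removed, an $\SMV$ process spends a vanishing fraction of time in sets that decrease to the empty set.

\begin{proof}
(a) On $\A=\{\limsup_T D_T(w)/r_T=\infty\}$, let $\tau_k$ be the first $T\ge k$ with $D_T(w)\ge k^2r_T$. Off $\A$, let $\tau_k=1$. Choose numbers $d_k\uparrow\infty$ with $\Pb(D_{\tau_k}(w)>d_k)\le2^{-k}$, and apply Theorem~\ref{thm:partition} to
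\[
\psi(u)=\frac{u}{\min\{k\ge1:u\le d_k\}}.
\]
On $\A$ we have $D_\infty(w)=\infty$, because $r_T\ge r_1>0$. By Borel--Cantelli, almost surely on $\A$, for all large $k$,
\[
V_{\tau_k}^\Pc(w)\ge\psi(D_{\tau_k}(w))\ge D_{\tau_k}(w)/k\ge kr_{\tau_k}.
\]

(b) Let $a_k=\limsup_T D_T(w\one_{G_k})/r_T$. Let $S_k$ be the first $T\ge k$ at which this ratio is at least $\min(a_k,k)-1/k$. The partition of Lemma~\ref{lem:separate} almost surely satisfies $V_{S_k}^\Pc(w)/r_{S_k}\ge\min(a_k,k)-1/k$ for all large $k$. Take the limit superior in $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bigO}]
Take $\Pc$ from Proposition~\ref{prop:rates}(a) with weight $|f|$. Let $g$ be given by Lemma~\ref{lem:guess} with the choice \eqref{eq:erase}. Almost surely, if $D_T(|f|)/r_T$ is unbounded, then so is $V_T^\Pc(|f|)/r_T$. In that case $V_\infty^\Pc(|f|)=\infty$, and hence $L_T(\hat f,g)/r_T$ is unbounded too.
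\end{proof}

\begin{corollary}\label{cor:fs}
Let $\ell$ be unbounded. For every process, rate $r$ and rule $\hat f$, there is a target $g$ such that $\limsup_T L_T(\hat f,g)/r_T=\infty$ almost surely on $\{D_\infty=\infty\}$. In particular, $\SUOL=\FS$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:partition}, with $w=1$ and $\psi(u)=\sqrt u$, gives a partition $\{A_k\}$ of which infinitely many cells are visited, almost surely on $\{D_\infty=\infty\}$. Let $\tau_k$ be the time of the first visit to $A_k$, or $1$ if there is none. Choose $d_k$ with $\Pb(r_{\tau_k}>d_k)\le2^{-k}$. Sizes are unbounded, since $\ell(y,y')\le c(|y|+|y'|)$. Let $f$ be constant on each $A_k$, with size at least $kd_k$. Almost surely on $\{D_\infty=\infty\}$, we have $D_{\tau_k}(|f|)\ge kr_{\tau_k}$ for infinitely many $k$. Theorem~\ref{thm:bigO} now supplies $g$. Finally, under $\FS$, memorization has finite total loss.
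\end{proof}

\section{Extension to Vanishing Normalized Loss}\label{sec:rule}

Throughout this section, $(\Y,\ell)$ is separable and $r_T\to\infty$.

\paragraph{The clipped matching rule.}
At a repeated input, $\CM$ predicts the stored label. To define its other predictions, list the distinct inputs as $z_1,z_2,\dots$ in order of appearance, and let $v_n$ be the label of $z_n$. Give the index $n$ the \emph{level} $m(n)=\lfloor\log_4n\rfloor$. When $z_n$ first appears, the rule proceeds as follows.
\begin{enumerate}
\item The \emph{parent} $\phi(n)$ is the largest $n'<n$ of the same level such that $z_{n'}$ and $z_n$ share a cell of $\Pi_{m(n)}$. The \emph{proposal} is $u_n=v_{\phi(n)}$, or $u_n=y_0$ if there is no parent.
\item Call an index $i$ \emph{bad} if $\ell(u_i,v_i)>1$. Let $b_j$ be the number of bad indices $i\le j$, with $b_0=0$. The proposal $u_n$ is \emph{accepted} if
\[
|u_n|\le\sqrt{\frac{n}{1+b_{n-1}}}.
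\]
\item The rule predicts $u_n$ if it is accepted, and $y_0$ otherwise.
\end{enumerate}
Limiting how often a stored point is used is the idea behind Blanchard's capped nearest neighbor rule \cite{B22}. Truncation at a growing threshold is standard in regression \cite{GKKW02}. Here the threshold depends on the observed errors. This makes the total size of the accepted bad proposals negligible, without any assumption on the tails.

The indices of a given level and cell form a chain under $\phi$. Hence $\phi$ is injective, and the number of indices $n\le N$ without a parent is at most $\sum_{m=0}^{m(N)}2^m\le2\sqrt N$.

\begin{proposition}\label{prop:upper}
Suppose that $\ell(u,v)\le\kappa|v|+C|u|$ for all $u,v\in\Y$, where $\kappa\ge1$ and $C\ge0$. If $\Xb\in\SMV_r$, then for every target $f$,
\[
\limsup_{T\to\infty}\frac{L_T(\CM,f)}{r_T}\le\kappa\,\theta_r(f)\quad(a.s.).
\]
\end{proposition}

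The proof uses the following bound on the errors of the proposals. Put
\[
e_N=\sum_{n\le N}\min\{1,\ell(u_n,v_n)\},
\]
and note that $b_N\le e_N$.

\begin{lemma}\label{lem:proposals}
If $\Xb\in\SMV_r$, then for every target, almost surely, $D_T=O(r_T)$ and $e_{D_T}=o(r_T)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $M>0$ and write $N=D_T$. Repeated inputs cost nothing. The indices $n\le N$ that are accepted and not bad cost at most $e_N$ in total. Call the remaining indices \emph{exceptional}. A rejected index costs $|v_n|$, and an accepted bad index costs at most $\kappa|v_n|+C|u_n|$.

If the $i$th bad index $n\le N$ is accepted, then $1+b_{n-1}=i$, so $|u_n|\le\sqrt{N/i}$. The sum of $|u_n|$ over accepted bad indices is therefore at most $2\sqrt{Nb_N}$.

Now consider an exceptional index with $|v_n|\le M$. If it is not bad, then it is rejected, and the triangle inequality gives $|u_n|\le c(M+1)$. Rejection then forces $n<c^2(M+1)^2(1+b_N)$. So there are at most $b_N+c^2(M+1)^2(1+b_N)$ exceptional indices with $|v_n|\le M$. The sizes of the labels with $|v_n|>M$ sum to $D_T(|f|\one_{|f|>M})$. Altogether,
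\begin{align*}
L_T(\CM,f)\le{}&\kappa D_T(|f|\one_{|f|>M})+e_N+2C\sqrt{Nb_N}\\
&+\kappa M\bigl(b_N+c^2(M+1)^2(1+b_N)\bigr).
\end{align*}
By Lemma~\ref{lem:proposals}, every term except the first is $o(r_T)$ almost surely. Divide by $r_T$, let $T\to\infty$, and then let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proposals}]
The bound $D_T=O(r_T)$ follows from Proposition~\ref{prop:rates}(a) with $w=1$.

Fix $\varepsilon>0$, and let $J(x)$ be the least $j$ with $\ell(y^{(j)},f(x))\le\varepsilon$. The function $J$ is measurable, and $J(x)=J(x')$ implies $\ell(f(x),f(x'))\le2c\varepsilon$. Consider the probability measure $\mu(A)=\sum_t2^{-t}\Pb(X_t\in A)$. Finite unions of cells of the $\Pi_m$ form an algebra generating the Borel sets, so they approximate every Borel set in $\mu$-measure. By approximating sufficiently many level sets of $J$, we obtain integers $m_k$ and functions $J_k$, constant on the cells of $\Pi_{m_k}$, such that
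\[
G_k=\{J_k\ne J\}\quad\text{satisfies}\quad\mu(G_k)\le2^{-k}.
\]
Since $\Pb(X_t\in G_k)\le2^{t-k}$, the sequence $(G_k)$ is vanishing. Proposition~\ref{prop:rates}(b) and $\SMV_r$ give
\begin{equation}\label{eq:small}
\lim_{k\to\infty}\limsup_{T\to\infty}\frac{D_T(\one_{G_k})}{r_T}=0\quad(a.s.).
\end{equation}

Suppose that $n\ge4^{m_k}$ has a parent, and that neither $z_n$ nor $z_{\phi(n)}$ lies in $G_k$. These two points share a cell of $\Pi_{m_k}$, so $J(z_n)=J(z_{\phi(n)})$ and $\ell(u_n,v_n)\le2c\varepsilon$. Using the injectivity of $\phi$ and the bound on indices without a parent, we obtain
\[
e_{D_T}\le2c\varepsilon D_T+4^{m_k}+2\sqrt{D_T}+2D_T(\one_{G_k}).
\]
The two middle terms are $o(r_T)$. By \eqref{eq:small}, almost surely,
\[
\limsup_T\frac{e_{D_T}}{r_T}\le2c\varepsilon\limsup_T\frac{D_T}{r_T}.
\]
The last limit superior is finite. Let $\varepsilon\to0$ along a sequence.
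\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:littleo}]
Assume (i). Lemma~\ref{lem:guess}, with the choice \eqref{eq:erase}, shows that $V_T^\Pc(|f|)=o(r_T)$ almost surely for every $f\in\F$ and every partition $\Pc$. Taking $f$ constant of nonzero size gives $\SMV_r$. Proposition~\ref{prop:rates}(b), with $w=|f|$ and $G_k=\{|f|>k\}$, gives $\theta_r(f)=0$. This proves (ii). Proposition~\ref{prop:upper} with $\kappa=C=c$ shows that (ii) implies (iii). Clearly (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) By convexity, for $0<\delta<1$,
\[
\|u-v\|^\alpha\le(1-\delta)^{1-\alpha}\|v\|^\alpha+\delta^{1-\alpha}\|u\|^\alpha.
\]
Apply Proposition~\ref{prop:upper} and let $\delta\to0$ along a sequence.

(b) Convexity also gives $\|y+f(x)\|^\alpha+\|y-f(x)\|^\alpha\ge2\|f(x)\|^\alpha$. So \eqref{eq:gap} holds with $f_0=-f$, $f_1=f$ and $w=|f|$. Proposition~\ref{prop:rates}(b), with $G_k=\{|f|>k\}$, gives a partition such that $\limsup_T V_T^\Pc(|f|)/r_T\ge\theta_r(f)$ almost surely. Apply Lemma~\ref{lem:guess} to this partition.
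\end{proof}

\section{Consequences on moment conditions}\label{sec:moments}

We return to $r_T=T$ and to the conditions proposed at the end of \cite{BCH22}. For $p>0$, let
\[
\F_p(\Xb)=\Bigl\{f:\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}|f(X_t)|^p<\infty\ \ (a.s.)\Bigr\}.
\]
Let $\SUOL_p$ be the family of processes under which some rule is consistent for every target in $\F_p(\Xb)$. The results of \cite{BJ23} give $\SUOL_p=\SMV$ for $p>1$, and show that this equality fails at $p=1$. We now treat the whole range.

\begin{theorem}\label{thm:moments}
Let $(\Y,\ell)$ be separable and unbounded, and let $\X$ be infinite. For every $p>0$,
\[
\SUOL_p=\{\Xb\in\SMV:\ \theta(f)=0\text{ a.s.\ for each }f\in\F_p(\Xb)\},
\]
and $\CM$ is optimistically universal for this problem. Moreover, for $0<p<q\le1<q'$,
\[
\FS\subsetneq\SUOL_p\subsetneq\SUOL_q\subsetneq\SUOL_{q'}=\SMV.
\]
\end{theorem}

\begin{proof}
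The class $\F_p(\Xb)$ is closed under erasure and contains the constants, so the first two claims follow from Theorem~\ref{thm:littleo}. Memorization gives $\FS\subset\SUOL_p$. The classes $\F_p(\Xb)$ decrease with $p$, so the families $\SUOL_p$ increase. For $q'>1$, the bound $|y|\one_{|y|>M}\le M^{1-q'}|y|^{q'}$ shows that $\theta$ vanishes on $\F_{q'}(\Xb)$.

For strictness, it suffices to construct, for each $a\in(0,1]$, a process outside $\FS$ that belongs to $\SUOL_p$ exactly when $p>a$. Choose labels $y_k$, $k\ge1$, such that the integers $t_k=\lceil|y_k|\rceil$ satisfy $t_1\ge1$ and $t_{k+1}\ge2t_k$. Put $n_k=\lceil t_k^{1-a}\rceil\le t_k$. Choose distinct points $x_0,x_1,\dots$. Set $X_t=x_k$ when $t_k\le t<t_k+n_k$, and $X_t=x_0$ at all other times. This deterministic process takes infinitely many values. It lies in $\SMV$ because $D_T=O(\log T)$.

Suppose $p>a$ and $f\in\F_p(\Xb)$. The moment bound at time $2t_k$ gives $n_k|f(x_k)|^p=O(t_k)$, so $|f(x_k)|=O(t_k^{a/p})$. Since $t_k$ grows at least geometrically, $D_T(|f|)=O(T^{a/p})$, and $\theta(f)=0$.

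Suppose $p\le a$. Let $f(x_k)=y_k$ for $k\ge1$, and let $f=y_0$ elsewhere. Then
\[
\sum_{t\le T}|f(X_t)|^p\le\sum_{k:\,t_k\le T}2t_k^{1-a+p}\le4T.
\]
Thus $f\in\F_p(\Xb)$, while $\theta(f)\ge\lim_k|y_k|/t_k=1$.
\end{proof}

The same example shows that $\theta(f)=0$ is strictly weaker than \eqref{eq:ei}. Take the absolute loss on $\mathbb R$, $y_0=0$, $a=1/2$, and $f(x_k)=t_k^{3/4}$ for $k\ge1$. Then $\theta(f)=0$, although the empirical first moments of the labels are unbounded.

\paragraph{Independent inputs.}
Every i.i.d.\ process is in $\SMV$ \cite{H21}. For these processes the characterization becomes explicit. In particular, the finite support restriction of \cite{BCH22} survives every moment assumption of order less than one.

\begin{corollary}
Let $\ell$ be as in Theorem~\ref{thm:exact}, with $\Y\ne\{0\}$, and let $\Xb$ be i.i.d. A class $\F$ as in Theorem~\ref{thm:littleo} admits a consistent rule if and only if $\E|f(X_1)|<\infty$ for every $f\in\F$. Consequently, $\Xb\in\SUOL_1$, while for $p<1$ we have $\Xb\in\SUOL_p$ if and only if $\Xb\in\FS$.
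\end{corollary}

\begin{proof}
If $\E|f(X_1)|<\infty$, the strong law of large numbers gives $\theta(f)=0$. Otherwise, the second Borel--Cantelli lemma gives $\limsup_T|f(X_T)|/T=\infty$ almost surely. Whenever $|f(X_T)|>M$, we have $D_T(|f|\one_{|f|>M})\ge|f(X_T)|$, so $\theta(f)=\infty$. Theorem~\ref{thm:littleo} proves the first claim.

By the strong law, $\F_p(\Xb)=\{f:\E|f(X_1)|^p<\infty\}$, so $\Xb\in\SUOL_1$. If $\Xb\notin\FS$, Theorem~\ref{thm:partition} gives infinitely many disjoint sets of positive probability under the law of $X_1$. Select among them sets $A_k$ with probabilities $0<\pi_k\le2^{-k}$. Let $f$ be a constant of size $1/\pi_k$ on $A_k$, and zero outside these sets. Then $\E|f(X_1)|=\infty$, but $\E|f(X_1)|^p=\sum_k\pi_k^{1-p}<\infty$ for every $p<1$.
\end{proof}

\section{Discussion on sharpness}\label{sec:sharp}

For i.i.d.\ uniform inputs on $[0,1]$, we have $D_T=T$ and $V_T^\Pc(1)=o(T)$ for every partition. So Theorem~\ref{thm:partition} fails for every nonzero linear $\psi$. Under the same process, bounded targets can be learned consistently, but not by memorization. So $O$ cannot be replaced by $o$ in Theorem~\ref{thm:bigO}. For this process and binary labels, Theorem~\ref{thm:bigO} is an online form of the classical fact that universal consistency comes with no universal rate \cite[Chapter~7]{DGL96}.

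The nonzero constant in Theorem~\ref{thm:littleo} cannot simply be omitted, even if $\CM$ is replaced by another rule.

\begin{proposition}
Let $\X=[0,1]$ and $\Y=\mathbb R$, with the absolute loss and $y_0=0$. For every rule $\hat f$, there are a process and a class closed under erasure on which some rule is consistent but $\hat f$ is not.
\end{proposition}

\begin{proof}
Let $U_t,U'_t$ be uniform variables and $\sigma_t$ fair bits, all independent. Set $X_t=U_t$ if $\sigma_t=1$, and $X_t=U'_t$ otherwise. Let $f$ be the indicator of the complement of $\{U'_t:t\ge1\}$. Almost surely, $f(X_t)=\sigma_t$ for all $t$. Since $\Xb$ is independent of $(\sigma_t)$, each prediction costs at least $1/2$ with conditional probability at least $1/2$. The strong law for bounded martingale differences gives $\liminf_T L_T(\hat f,f)/T\ge1/4$ almost surely.

By Fubini's theorem, we can fix $(\sigma_t,U'_t)_{t\ge1}$ so that this still holds almost surely and infinitely many $\sigma_t$ equal $1$. Now $f$ is a deterministic target. Let $\F$ be the class of its erasures. Consider the rule that predicts $0$ when $\sigma_t=0$ and runs $\CM$ on the remaining inputs. Those inputs are i.i.d.\ and the targets are bounded, so this rule is consistent on $\F$ by Theorem~\ref{thm:exact}(a).
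\end{proof}

\section{Conclusion and Open Directions}\label{sec:conclusion}

For noiseless labels, the sums $D_T(|f|)$ determine every achievable order of cumulative loss on a class closed under erasure. If the class contains a nonzero constant, their tails and the condition $\SMV_r$ determine when $O(r_T)$ can be improved to $o(r_T)$.

Our results concern almost sure guarantees, and we have not treated convergence in probability or in expectation. They also use the fact that a repeated input costs nothing, which is false with noise. For arbitrary responses, \cite{BJ23} settles the unrestricted and the empirically integrable cases.

\medskip\noindent\textbf{Open Problem.}
\emph{For the squared loss and arbitrary real responses with $Y_t^2\le w(X_t)$, where $w\ge1$, which processes allow sublinear regret against every measurable function? Does one rule achieve this for all such processes and envelopes?}

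\appendix

\section{Proof of Lemma~\ref{lem:guess}}\label{app:guess}

Attach a fair bit to each cell of $\Pc$, independently of each other, of $\Xb$ and of the learner's seed. On a cell with bit $\beta$, set $g=f_\beta$. The value $g(x)$ is jointly measurable in $x$ and the bits.

Condition on the seed and on a realization of $\Xb$ with $V_\infty^\Pc(w)=\infty$. All expectations below are over the bits. Let $t_1<t_2<\cdots$ be the $\Pc$-fresh times and put $w_i=w(X_{t_i})$. Let $\beta_i$ be the bit of the cell first visited at $t_i$, and let $\G_i=\sigma(\beta_1,\dots,\beta_i)$. The $\beta_i$ are independent fair bits. The prediction at $t_i$ is $\G_{i-1}$-measurable, and the loss $Z_i$ at that time is $\G_i$-measurable.

The conditional mean $\bar Z_i=\E[Z_i\mid\G_{i-1}]$ is the average of two nonnegative losses. Hence $Z_i\le2\bar Z_i$, and \eqref{eq:gap} gives $\bar Z_i\ge w_i$. Define $Z'_i=w_iZ_i/\bar Z_i$, with $Z'_i=0$ if $\bar Z_i=0$. Then
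\[
0\le Z'_i\le\min(Z_i,2w_i),\qquad \E[Z'_i\mid\G_{i-1}]=w_i.
\]
Choose $T_k\to\infty$ such that $V_{T_k}^\Pc(w)>0$ and $V_{T_k}^\Pc(w)/r_{T_k}$ tends to $\limsup_T V_T^\Pc(w)/r_T$. These times do not depend on the bits. Set
\[
R_k=\frac1{V_{T_k}^\Pc(w)}\sum_{i:\,t_i\le T_k}Z'_i\in[0,2],\qquad R=\limsup_{k\to\infty}R_k.
\]
For fixed $j$ and large $k$,
\[
\E[R_k\mid\G_j]=1+\frac{\sum_{i\le j}(Z'_i-w_i)}{V_{T_k}^\Pc(w)},
\]
which tends to $1$ as $k\to\infty$. Since $R_k\le2$, the reverse Fatou lemma gives $\E[R\mid\G_j]\ge1$ for every $j$. The variable $R$ is bounded and measurable with respect to $\sigma(\beta_1,\beta_2,\dots)$, so L\'evy's upward theorem gives $R\ge1$ almost surely.

As $L_{T_k}(\hat f,g)\ge R_kV_{T_k}^\Pc(w)$, the inequality of the lemma holds with conditional probability one. By Fubini's theorem, there is a deterministic choice of the bits for which it holds almost surely on $\{V_\infty^\Pc(w)=\infty\}$. \qed

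\end{document}
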